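# Invariance principles under a quantile Maxwell–Woodroofe condition in smooth Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We introduce a projective condition on the quantile functions of $\|\mathbb E(S_n|\mathcal F_0)\|$. It implies the weak and the almost sure invariance principles for centered, square integrable, adapted stationary ergodic sequences in a separable 2-smooth Banach space. It is weaker than the Maxwell–Woodroofe condition and than the quantile conditions of Doukhan–Massart–Rio and Dedecker–Doukhan. For bounded sequences, it holds as soon as $\sum_n\mathbb E\|\mathbb E(X_n|\mathcal F_0)\|^s<\infty$ for some $s\in[1,2[$. The condition is also necessary, in the following sense. A bound on the laws of $\|\mathbb E(S_n|\mathcal F_0)\|$ in the increasing convex order, growing regularly in $n$ at a rate strictly between constant and linear, forces the central limit theorem if and only if it satisfies the condition. As an application, we replace $\beta$-dependence by $\alpha$-dependence in Bigot's theorem for empirical processes in $L^p(\mu)$, $2\le p<\infty$.

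## Introduction

Consider a stationary ergodic sequence $(X_i)_{i\in\mathbb Z}$ of centered, square integrable real random variables, adapted to a stationary filtration $(\mathcal F_i)_{i\in\mathbb Z}$, and put $S_n=X_1+\dots+X_n$. Two sharp criteria deduce the central limit theorem (CLT) from the size of conditional expectations. The first one, due to Maxwell and Woodroofe [MW00], is
$$\sum_{n\ge1}n^{-3/2}\,\|\mathbb E(S_n|\mathcal F_0)\|_2<\infty. \tag{MW}$$
Peligrad and Utev [PU05] proved that it implies the weak invariance principle, and that it is optimal among conditions on these $\mathbb L^2$ norms. The second one is the form in which the Dedecker–Rio condition [DR00] is usually checked, obtained by Dedecker and Doukhan [DD03]:
$$\sum_{n\ge1}\int_0^{\gamma_n}Q\circ G(u)\,du<\infty,\qquad \gamma_n=\|\mathbb E(X_n|\mathcal F_0)\|_1. \tag{DD}$$
Here $Q$ is the upper tail quantile function of $|X_0|$ and $G$ is the inverse of $x\mapsto\int_0^xQ$. Condition (DD) follows from the strong mixing condition of Doukhan, Massart and Rio, whose optimality is shown in [DMR94] and [Bra97].

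Both criteria are now available in smooth Banach spaces. Cuny [Cun17] obtained the weak and almost sure invariance principles under (MW) in 2-smooth spaces. Bigot [Big23] proved the CLT under the Dedecker–Rio condition, and hence under (DD), in a class of 2-smooth spaces with a Schauder basis. As she recalls, the known projective criteria are independent of one another. In particular, neither (MW) nor (DD) implies the other (see [DV08] and [DMP14]).

Yet both conditions involve only the laws of the norms of conditional expectations. This raises the question of which bounds on these laws force the CLT. By the Cauchy–Schwarz inequality, the dyadic form of (MW) says that
$$\sum_{r\ge0}2^{-r}\int_0^1\frac{Q^2_{\mathbb E(S_{2^r}|\mathcal F_0)}(u)}{w_r}\,du<\infty$$
for some positive numbers with $\sum_r w_r\le1$, where $Q_\xi$ is the quantile function of $|\xi|$. We show that $w_r$ may depend on $u$. It is enough that $\sum_rw_r(u_r)\le1$ whenever $u_r\le u_{r+1}\le 2u_r$ for all $r$. The resulting condition covers (MW) and (DD), implies both invariance principles, and is necessary and sufficient among bounds that grow regularly in $n$. To our knowledge it is new even on the real line.

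Section 1 contains the limit theorem, its converse and some explicit criteria. Section 2 deals with empirical processes. The theorems and the result of Section 2 are proved in Section 3, starting from an inequality for sums of martingales indexed by dyadic intervals.

## 1. Invariance principles in smooth Banach spaces

Let $T$ be an ergodic, invertible, bimeasurable transformation preserving $\mathbb P$, and let $\mathcal F_i=T^{-i}\mathcal F_0$ be a non-decreasing filtration. By an *adapted stationary ergodic sequence* we mean $X_i=X_0\circ T^i$, where $X_0$ is $\mathcal F_0$-measurable with values in a real separable Banach space $(\mathbb B,\|\cdot\|)$.

**Definition 1.1.** The space $\mathbb B$ is *$(2,d)$-smooth*, where $d\ge1$, if
$$\|x+y\|^2+\|x-y\|^2\le2\|x\|^2+2d^2\|y\|^2\qquad\text{for all }x,y\in\mathbb B.$$
It is *2-smooth* if this holds for some $d$.

Hilbert spaces and the spaces $L^p(\mu)$, $2\le p<\infty$, are 2-smooth. We shall need neither a basis nor a second derivative of the norm.

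**Notations 1.2.** We write $\mathbb E_i=\mathbb E(\cdot|\mathcal F_i)$ and $S_n^*=\max_{k\le n}\|S_k\|$. For a random vector $\xi$, let $\|\xi\|_2=(\mathbb E\|\xi\|^2)^{1/2}$ and
$$Q_\xi(u)=\inf\{t\ge0:\mathbb P(\|\xi\|>t)\le u\}.$$
For a function $g$ on $]0,1]$, let $\bar g(u)=u^{-1}\int_0^ug$. We have $Q_\xi\le\bar Q_\xi$ and
$$u\,\bar Q_\xi(u)=\sup\{\mathbb E(\|\xi\|\chi):0\le\chi\le1,\ \mathbb E\chi\le u\}. \tag{1.1}$$
Hence $\bar Q_\xi$ is subadditive in $\xi$, and does not increase when $\xi$ is replaced by a conditional expectation of $\xi$.

**Definition 1.3.** A *ladder* is a sequence $(u_r)_{r\ge0}$ in $]0,1]$ such that $u_r\le u_{r+1}\le2u_r$ for all $r$. A *weight* is a sequence of Borel functions $w_r:\,]0,1]\to[0,1]$ such that $\sum_rw_r(u_r)\le1$ for every ladder. For a sequence $f=(f_r)_{r\ge0}$ of nonnegative Borel functions on $]0,1]$, we set, with $0/0=0$,
$$\mathcal N(f)=\inf_{w\text{ weight}}\Big(\sum_{r\ge0}\int_0^1\frac{f_r^2(u)}{w_r(u)}\,du\Big)^{1/2}.$$

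**Theorem 1.4.** *Let $\mathbb B$ be $(2,d)$-smooth, and let $(X_i)$ be a centered adapted stationary ergodic sequence in $\mathbb B$ with $\|X_0\|_2<\infty$. Assume that*
$$\mathcal N(q)<\infty,\qquad\text{where } q_r=2^{-r/2}\,Q_{\mathbb E_0(S_{2^r})}, \tag{Q}$$
*and put $\Delta(X_0)=\|X_0\|_2+\mathcal N(q)$. Then the following hold.*

*(i) For every $n$, $\|S_n^*\|_2\le43\,d\,\Delta(X_0)\sqrt n$. Moreover, for a universal constant $C$,*
$$\limsup_{n\to\infty}\frac{S_n^*}{\sqrt{n\log\log n}}\le C\,d\,\Delta(X_0)\quad\text{a.s.}$$

*(ii) The limit $K(x^*,y^*)=\lim_n n^{-1}\mathbb E[x^*(S_n)y^*(S_n)]$ exists for all $x^*,y^*\in\mathbb B^*$. The polygonal line with vertices $(k/n,S_k/\sqrt n)$, $0\le k\le n$, converges in distribution in $C([0,1],\mathbb B)$ to a Brownian motion with covariance $K$.*

*(iii) The sequence $(S_n/\sqrt{n\log\log n})_{n\ge3}$ is a.s. relatively compact. After redefining $(X_i)$ on a suitable probability space, there are i.i.d. centered Gaussian vectors $G_i$ with covariance $K$ such that $\|S_n-G_1-\dots-G_n\|=o(\sqrt{n\log\log n})$ a.s.*

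We now turn to the converse.

**Definition 1.5.** A *regular profile* is a sequence $f=(f_r)_{r\ge0}$ of nonnegative, non-increasing, square integrable functions on $]0,1]$ such that, for some $\rho\in\,]1,\sqrt2[$,
$$\rho^{-1}f_r\le f_{r+1}\le\rho f_r\qquad\text{for all } r.$$
A sequence $(X_i)$ is *dominated by $f$* if $\bar Q_{\mathbb E_0(S_{2^r})}\le2^{r/2}\bar f_r$ for all $r$.

Domination means that $\|\mathbb E_0(S_{2^r})\|$ is smaller than $2^{r/2}f_r(U)$ in the increasing convex order, where $U$ is uniform on $]0,1[$.

**Theorem 1.6.** *Let $f$ be a regular profile.*

*(i) If $\mathcal N(f)<\infty$, the conclusions of Theorem 1.4 hold for every centered, square integrable, adapted stationary ergodic sequence dominated by $f$, in every separable 2-smooth space.*

*(ii) If $\mathcal N(f)=\infty$, there is a real-valued, centered, square integrable, adapted stationary ergodic sequence dominated by $f$ such that $|S_n|/\sqrt n\to\infty$ in probability. It can be chosen bounded if $f_0$ is bounded.*

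The next lemma makes (Q) easy to handle. We put $f_r(u)=w_r(u)=0$ when $r<0$ or $u>1$.

**Lemma 1.7.**

*(a) The functional $\mathcal N$ is monotone, homogeneous and countably subadditive, and $\sup_r\|f_r\|_2\le\mathcal N(f)\le\sum_r\|f_r\|_2$.*

*(b) For $j\in\mathbb Z$ and $t>0$, $\mathcal N\big((f_{r+j}(t\,\cdot))_r\big)\le t^{-1/2}\mathcal N(f)$. If the $f_r$ are non-increasing, then $\mathcal N(\bar f)\le3\mathcal N(f)$.*

*(c) If $\mathcal N(f)<\infty$, then $\mathcal N((f_r\mathbf 1_{r\ge m})_r)\to0$ as $m\to\infty$.*

*(d) Let $N$ be a positive non-increasing function, $A$ a nonnegative function and $\varepsilon>0$. If $f_r^2\le A\min(2^r/N,N/2^r)^\varepsilon$ for all $r$, then $\mathcal N(f)^2\le C_\varepsilon\int_0^1A$.*

*Proof.* (a) Let $w^i$ be a weight showing that $\mathcal N(f^i)<c_i$, with $c=\sum c_i<\infty$. Then $w=c^{-1}\sum c_iw^i$ is a weight. The Cauchy–Schwarz inequality gives $(\sum_i f^i)^2/w\le c\sum_i(f^i)^2/(c_iw^i)$, so that $\mathcal N(\sum f^i)\le c$. The two bounds follow because $w_r\le1$, and because $(\mathbf 1_{r=r_0})_r$ is a weight for each $r_0$.

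(b) If $(u_r)$ is a ladder, so is $(\min(1,tu_{\max(r-j,0)}))_r$. Hence $(w_{r+j}(t\,\cdot))_r$ is a weight whenever $w$ is, and the first claim follows by a change of variable. For the second, use $\bar f_r(u)\le\sum_{l\ge1}2^{-l}f_r(2^{-l}u)$.

(c) Use one weight for all $m$.

(d) Along a ladder, $2^r/N(u_r)$ at least doubles at each step. So $c_\varepsilon\min(2^r/N,N/2^r)^{\varepsilon/2}$ is a weight for $c_\varepsilon=(1-2^{-\varepsilon/2})/2$. It gives the bound with $C_\varepsilon=c_\varepsilon^{-2}$. ∎

**Remark 1.8.** Regularity says that the bound $2^{r/2}f_r$ is multiplied, when $n=2^r$ doubles, by a factor lying in a compact subset of $]1,2[$. For any stationary sequence, the corresponding factor for $\max_{k\le n}\bar Q_{\mathbb E_0(S_k)}$ lies in $[1,2]$. Theorem 1.6 (ii) does not cover bounds whose factors approach these endpoints.

On the other hand, a sequence satisfying (Q) is dominated by the regular profile $f_r=\sum_j\rho^{-|r-j|}q_j$, and $\mathcal N(f)<\infty$ by Lemma 1.7. Thus (Q) holds *if and only if* the sequence is dominated by a regular profile that forces the CLT. We do not claim that (Q) follows from the Dedecker–Rio condition in its general form, which involves joint laws.

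**Corollary 1.9.** *Let $(X_i)$ be a centered, square integrable, adapted stationary ergodic sequence in a separable 2-smooth space. Each of the following conditions implies (Q), and hence the conclusions of Theorem 1.4:*

*(i) condition (MW);*

*(ii) condition (DD), with $Q=Q_{X_0}$ and $\gamma_n=\mathbb E\|\mathbb E_0(X_n)\|$;*

*(iii) for some $1\le s<2<p\le\infty$, $\|X_0\|\in\mathbb L^p$ and*
$$\sum_{n\ge1}n^{(2-s)/(p-2)}\,\mathbb E\|\mathbb E_0(X_n)\|^s<\infty,$$
*the exponent of $n$ being $0$ if $p=\infty$.*

For $s=1$, (iii) is the moment condition of [DD03]. It cannot be extended to $s=2$, as the Gaussian linear process with coefficients $1/(k\log k)$, $k\ge2$, shows. To see what the range $1<s<2$ adds, suppose that $X_0$ is bounded and that $\|\mathbb E_0(X_n)\|$ is of order $1/\log n$ on an event of probability $1/n$, and zero elsewhere. Then (iii) holds. However, $\sum\gamma_n$ diverges, and so does the series $\sum n^{-1/2}\|\mathbb E_0(X_n)\|_2$ commonly used to check (MW).

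*Proof of Corollary 1.9.* By the subadditivity of $n\mapsto\|\mathbb E_0(S_n)\|_2$, (MW) is equivalent to $\sum_r\|q_r\|_2<\infty$ (see [PU05]). This settles (i).

For the other two cases, note that $\bar Q_{\mathbb E_0(X_k)}$ is non-increasing in $k$. Hence $q_r\le\sum_{j\le r}2^{(j-r)/2}\,2^{j/2}\bar Q_{\mathbb E_0(X_{2^j})}$, and Lemma 1.7 gives
$$\mathcal N(q)\le4\,\mathcal N\big((2^{r/2}\bar Q_{\mathbb E_0(X_{2^r})})_r\big). \tag{1.2}$$

(ii) For any quantile function $Q$ and any non-increasing sequence $(\delta_k)$ in $[0,1]$,
$$\mathcal N\big((2^{r/2}Q\mathbf 1_{]0,\delta_{2^r}[})_r\big)^2\le C\sum_{k\ge1}\int_0^{\delta_k}Q^2. \tag{1.3}$$
Indeed, we may assume that $Q\ne0$ and that the right side is finite. Then $N_0(u)=\#\{k\ge1:\delta_k>u\}$ is finite, and $u<\delta_{2^r}$ means $2^r\le N_0(u)$. Apply Lemma 1.7 (d) with $N=\max(N_0,1)$, $A=N_0Q^2$ and $\varepsilon=1$.

Take $\delta_k=G(\gamma_k)$. By a change of variable, (DD) says that the right side of (1.3) is finite. Moreover
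$$\int_0^uQ_{\mathbb E_0(X_k)}\le\min\Big(\gamma_k,\int_0^uQ\Big)=\int_0^uQ\mathbf 1_{]0,\delta_k[}.$$
We conclude with (1.2) and Lemma 1.7 (b).

(iii) Let $p<\infty$, $\kappa=(p-s)/(p-2)$ and $\theta_r=Q_{\mathbb E_0(X_{2^r})}\le\bar Q_{X_0}$. The function
$$A=1+\bar Q_{X_0}^{\,p}+\sum_r2^{r\kappa}\theta_r^s$$
is non-increasing. It is integrable by Hardy's inequality and the assumption. Set $N=A^{1-2/p}$ and $\varepsilon=2\kappa/s-1>0$. The bounds $\theta_r^p\le A$ and $2^{r\kappa}\theta_r^s\le A$ give
$$2^r\theta_r^2\le A\min\big(2^r/N,(N/2^r)^\varepsilon\big).$$
Now use Lemma 1.7 (d), (b) and (1.2). If $p=\infty$, normalize so that $\|X_0\|\le1$, omit $\bar Q_{X_0}^{\,p}$, and take $\kappa=1$ and $N=A$. ∎

## 2. Application to empirical processes over Sobolev balls

Let $(Y_i)$ be a real-valued adapted stationary ergodic sequence, with distribution function $F$ and empirical distribution function $F_n$. Let $\mu$ be a $\sigma$-finite Borel measure on $\mathbb R$ and $2\le p<\infty$. Put
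$$\phi_y(t)=\mathbf 1_{y\le t}-\mathbf 1_{0\le t},\qquad Y_{p,\mu}=\|\phi_{Y_0}\|_{L^p(\mu)}.$$
Thus $Y_{p,\mu}^p$ is the $\mu$-measure of the half-open interval between $0$ and $Y_0$. Up to the convention at the endpoints, $Y_{p,\mu}$ is the envelope variable of [DM07] and [Big23].

**Definition 2.1** ([DP05])**.** Let $\tilde\alpha(0)=1$ and, for $k\ge1$,
$$\tilde\alpha(k)=\sup_{t\in\mathbb R}\mathbb E\big|\mathbb P(Y_k\le t|\mathcal F_0)-F(t)\big|.$$

The coefficient $\tilde\beta(k)$ has the supremum inside the expectation, so $\tilde\alpha(k)\le\tilde\beta(k)$ for $k\ge1$. Bigot [Big23] proved the CLT in $L^p(\mu)$ under condition (2.1) below with $\tilde\beta$ in place of $\tilde\alpha$. For $p=2$, CLTs under $\alpha$-type conditions go back to [DM03] and [DM07].

**Corollary 2.2.** *Let $2\le p<\infty$ and assume that*
$$\sum_{n\ge0}\int_0^{\tilde\alpha(n)}Q^2_{Y_{p,\mu}}(u)\,du<\infty. \tag{2.1}$$
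*Then the vectors $X_i=\mathbf 1_{Y_i\le\cdot}-F$ satisfy the assumptions of Theorem 1.4 in $L^p(\mu)$. In particular, $\sqrt n(F_n-F)$ converges in distribution in $L^p(\mu)$ to a Gaussian vector, and both invariance principles hold.*

**Remark 2.3.** For a finite measure $\mu$, the single condition $\sum_n\tilde\alpha(n)<\infty$ suffices for every $p\in[2,\infty[$. By [DM07, Lemma 1], the convergence in Corollary 2.2 means that the Sobolev ball $W_{1,p'}(\mu)$, where $1/p+1/p'=1$, is a Donsker class for $(Y_i)$.

## 3. Proofs

We use the dyadic decomposition of partial sums from [PU05], [PUW07] and [Cun17]. In those papers the contributions of the different scales are added by the triangle inequality in $\mathbb L^2$, which leads to (MW). Here all scales are estimated together.

### 3.1. A general inequality

Fix $n=2^m$. Let $\mathcal D_m$ be the family of dyadic intervals $I=\{a+1,\dots,b\}\subset\{1,\dots,n\}$, where $b-a=2^r$ and $2^r$ divides $a$. The letters $a,b$ always refer to the endpoints of the interval $I$ under consideration. For $z\in\mathbb R_+^n$, write $z(I)=\sum_{k\in I}z_k$. For a nonnegative family $c=(c_I)_{I\in\mathcal D_m}$, define
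$$\Lambda(c)=\max\Big\{\sum_Ic_I\sqrt{z(I)}\ :\ z\in\mathbb R_+^n,\ \sum_kz_k=1\Big\}.$$
This functional is monotone and subadditive. It also satisfies
$$\Lambda(c+c')^2\ge\Lambda(c)^2+\Lambda(c')^2, \tag{3.1}$$
$$\sum_{I:\,I\cap E\ne\emptyset}c_I\le\sqrt{|E|}\,\Lambda(c)\qquad\text{for }E\subset\{1,\dots,n\}. \tag{3.2}$$
For (3.1), mix maximizers for $c$ and $c'$ in proportions $\theta$ and $1-\theta$. This gives $\Lambda(c+c')\ge\sqrt\theta\,\Lambda(c)+\sqrt{1-\theta}\,\Lambda(c')$, and we optimize in $\theta$. For (3.2), take $z$ uniform on $E$.

**Theorem 3.1.** *Let $\mathbb B$ be $(2,d)$-smooth and let $(\mathcal F_k)_{0\le k\le n}$ be any filtration. For each $I\in\mathcal D_m$, let $\xi_I$ be a square integrable $\mathcal F_b$-measurable vector, and put $c_I=\max_{a\le k\le b}\mathbb E_k\|\xi_I\|$. Then*
$$\Big\|\sum_I(\xi_I-\mathbb E_a\xi_I)\Big\|_2\le4d\,\|\Lambda(c)\|_2.$$

*Proof.* By duality (see [BCL94]), the norm of $\mathbb B^*$ satisfies
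$$\|x+y\|^2+\|x-y\|^2\ge2\|x\|^2+2d^{-2}\|y\|^2.$$
Hence $t\mapsto\|x+ty\|^2-d^{-2}t^2\|y\|^2$ is convex. Let $x,y$ be square integrable vectors in $\mathbb B^*$, with $x$ measurable for $\mathcal F_j$ and $\mathbb E_jy=0$. The conditional expectation of this function is convex, and by Jensen's inequality it is at least $\|x\|^2-O(t^2)$. It is therefore non-decreasing for $t\ge0$, which gives
$$\mathbb E_j\|y\|^2\le d^2\big(\mathbb E_j\|x+y\|^2-\|x\|^2\big). \tag{3.3}$$

Let $\zeta$ be a $\mathbb B^*$-valued vector with $\|\zeta\|_2\le1$. Set
$$\zeta_k=\mathbb E_k\zeta,\qquad v_k=d^2\big(\mathbb E_{k-1}\|\zeta_k\|^2-\|\zeta_{k-1}\|^2\big),\qquad v'_k=\|\zeta_k-\zeta_{k-1}\|^2.$$
By (3.3), $\mathbb E\sum_kv'_k\le\mathbb E\sum_kv_k\le d^2$. Also, $\mathbb E_j\|\zeta_\nu-\zeta_j\|^2\le\mathbb E_j\sum_{j<k\le\nu}v_k$ for every stopping time $\nu\in[j,n]$.

Fix $I$ and $j\in[a,b]$. Following Lenglart [Len77], let $\nu$ be the last $k\in[j,b]$ such that $v_{j+1}+\dots+v_k\le t^2$. This is a stopping time because $v$ is predictable. Doob's inequality gives
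$$\mathbb P\Big(\max_{j\le k\le b}\|\zeta_k-\zeta_j\|>t\,\Big|\,\mathcal F_j\Big)\le\mathbb P\big(v(I)>t^2\,\big|\,\mathcal F_j\big)+t^{-2}\,\mathbb E_j\min(v(I),t^2).$$
Integrating in $t$, we obtain
$$\mathbb E_j\max_{j\le k\le b}\|\zeta_k-\zeta_j\|\le3\,\mathbb E_j\sqrt{v(I)}. \tag{3.4}$$

We deduce a weighted inequality of Fefferman–Stein type (see [Ose17] for an inequality of this kind for real martingales). For $a\le k\le b$, let
$$R_k=\max_{a\le i\le k}\|\zeta_i-\zeta_a\|,\qquad A_k=\max_{a\le i\le k}\mathbb E_i\|\xi_I\|,$$
and put $R_{a-1}=A_{a-1}=0$. Since $R$ is adapted and non-decreasing,
$$\mathbb E(\|\xi_I\|R_b)\le\mathbb E\sum_{k=a}^bA_k(R_k-R_{k-1})=\mathbb E\sum_{j=a}^b(A_j-A_{j-1})(R_b-R_{j-1}).$$
Now $R_b-R_{j-1}\le\sqrt{v'(I)}+\max_{j\le k\le b}\|\zeta_k-\zeta_j\|$, and $A_j-A_{j-1}$ is nonnegative and $\mathcal F_j$-measurable. So (3.4) yields
$$\mathbb E\langle\zeta,\xi_I-\mathbb E_a\xi_I\rangle=\mathbb E\langle\zeta_b-\zeta_a,\xi_I\rangle\le\mathbb E\Big[c_I\Big(\sqrt{v'(I)}+3\sqrt{v(I)}\Big)\Big].$$
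By the definition of $\Lambda$, the sum of the right sides over $I$ is at most
$$\mathbb E\Big[\Lambda(c)\Big(\big(\textstyle\sum_kv'_k\big)^{1/2}+3\big(\sum_kv_k\big)^{1/2}\Big)\Big]\le4d\,\|\Lambda(c)\|_2.$$
Taking the supremum over $\zeta$ ends the proof. ∎

Ladders enter through the next lemma.

**Lemma 3.2.** *Let $(c_I)_{I\in\mathcal D_m}$ be nonnegative square integrable random variables. Suppose that, for each $r$, those with $|I|=2^r$ have a common law, whose quantile function is at most $2^{r/2}f_r$. Then $\|\Lambda(c)\|_2\le\sqrt n\,\mathcal N(f)$.*

*Proof.* Assume that $\|\Lambda(c)\|_2>0$. Choose a maximizer $z$ measurably, and put $Z=z\,\Lambda(c)^2/\mathbb E[\Lambda(c)^2]$. Then
$$\|\Lambda(c)\|_2=\mathbb E\sum_Ic_I\sqrt{Z(I)}.$$
Equip $\Omega\times\{1,\dots,n\}$ with the product of $\mathbb P$ and the uniform law. Let $\eta_r(\omega,k)=n2^{-r}Z(I)$, where $I$ is the interval of length $2^r$ containing $k$. This variable has mean one. Let $h_r$ be its quantile function and $H_r(u)=\int_0^{u\wedge1}h_r$. We claim that, for $r<m$,
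$$H_{r+1}(u)\le H_r(u)\le H_{r+1}(2u). \tag{3.5}$$
The first inequality holds because $\eta_{r+1}$ is a conditional expectation of $\eta_r$. For the second, use (1.1). A test function $\chi$ for $\eta_r$ may be taken constant on the intervals of length $2^r$. On each interval of length $2^{r+1}$, let $\chi'$ be the larger of its two values. Then $\mathbb E\chi'\le2\mathbb E\chi$ and $\mathbb E(\eta_r\chi)\le\mathbb E(\eta_r\chi')=\mathbb E(\eta_{r+1}\chi')$.

Let $V$ be uniform on $]0,1[$ and $U_r=\inf\{u:H_r(u)\ge V\}$. Then $U_r$ has density $h_r$. By (3.5), $(U_{r\wedge m})_r$ is a ladder. Hence $\sum_{r\le m}\int w_rh_r\le1$ for every weight $w$. The Hardy–Littlewood rearrangement inequality and the Cauchy–Schwarz inequality now give
$$\mathbb E\sum_Ic_I\sqrt{Z(I)}\le\sqrt n\sum_{r\le m}\int_0^1f_r\sqrt{h_r}\le\sqrt n\Big(\sum_r\int_0^1\frac{f_r^2}{w_r}\Big)^{1/2}.\qquad∎$$

### 3.2. Proof of Theorem 1.4

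**Step 1: the maximal inequality.** Let $n=2^m$. Call $I$ a *left interval* if it is the left half of an element of $\mathcal D_m$. Put
$$\xi_I=X_b\mathbf 1_{|I|=1}+\mathbb E_b(S_{b+|I|}-S_b)\mathbf 1_{I\text{ left}},\qquad W_I=\|X_b\|\mathbf 1_{|I|=1}+\|\mathbb E_b(S_{b+|I|}-S_b)\|.$$
For $k>a$, define
$$M_I(k)=\mathbb E_k\xi_I-\mathbb E_a\xi_I,\qquad c_I(k)=\max_{a\le j\le k\wedge b}\mathbb E_jW_I,$$
and set both equal to $0$ for $k\le a$. Write $c_I=c_I(n)$ and $M(k)=\sum_IM_I(k)$. Note that $\|M_I(k)\|\le2c_I$.

Doob's inequality $t\,\mathbb P(c_I>t)\le\mathbb E(W_I\mathbf 1_{c_I>t})$ and (1.1) give $Q_{c_I}\le\bar Q_{W_I}$. For $|I|=2^r$, this is at most $2^{r/2}\bar q_r+\bar Q_{X_0}\mathbf 1_{r=0}$. By Lemmas 3.2 and 1.7,
$$\|\Lambda(c)\|_2\le3\sqrt n\,\Delta(X_0). \tag{3.6}$$

Let $g_I=\mathbb E_a(S_b-S_a)$. If $I$ has halves $I^-$ and $I^+$, then $g_{I^-}+g_{I^+}-g_I=g_{I^+}-\mathbb E_ag_{I^+}$. Summing these identities over $I$ gives $M(n)=S_n-\mathbb E_0S_n$. Therefore
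$$S_k=M(k)+\mathbb E_0S_n-\mathbb E_k(S_n-S_k).$$
For $k\ge1$, the set $\{k+1,\dots,n\}$ is the disjoint union of the translates $I+|I|$, where $I$ runs over the left intervals containing $k$. Thus $\|\mathbb E_k(S_n-S_k)\|\le\sum_{I\ni k}c_I$, and similarly $\|\mathbb E_0S_n\|\le\sum_{I\ni1}c_I$. By (3.2),
$$S_n^*\le\max_{k\le n}\|M(k)\|+2\Lambda(c). \tag{3.7}$$
Doob's inequality, Theorem 3.1 and (3.6) give $\|S_n^*\|_2\le30d\sqrt n\,\Delta(X_0)$. Rounding a general $n$ up to a power of two proves the first part of (i).

**Step 2: a deviation inequality.** Let $J_k=\sum_I(c_I(k)-c_I(k-1))$. Only intervals containing $k$ contribute, so $J_k\le\Lambda(c(k)-c(k-1))$ by (3.2). Hence $\sum_kJ_k^2\le\Lambda(c)^2$ by (3.1). Set
$$\Gamma_m=\Lambda(c)^2+\sum_{k=1}^n\mathbb E_{k-1}(J_k^2).$$
By (3.6), $\mathbb E\Gamma_m\le18\,n\,\Delta(X_0)^2$. We prove that, for every $x>0$ and every integer $L\ge1$,
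$$\mathbb P\big(S_n^*>72\,dLx,\ \Gamma_m\le Lx^2\big)\le4^{-L}. \tag{3.8}$$

For $0\le s\le k\le n$, let
$$M^s(k)=\sum_{I:\,a\ge s}M_I(k),\qquad\Lambda^s_k=\Lambda\big((c_I(k)\mathbf 1_{a\ge s})_I\big),\qquad\Pi^s_k=\sum_{s<i\le k}\mathbb E_{i-1}(J_i^2).$$
Put $\tau_0=0$. Given $\tau_l=s$, let $\tau_{l+1}$ be the first $k\in\,]s,n]$ at which
$$\Lambda^s_k>x,\qquad\text{or}\qquad\Pi^s_k>x^2,\qquad\text{or}\qquad\|M^s(k)\|>32dx.$$
Let $\tau_{l+1}=\infty$ if there is no such $k$. Call the index $l$ *exceptional* if $\tau_{l+1}<\infty$ and only the third inequality holds at that time.

We first bound the conditional probability that $l$ is exceptional. Let $B\in\mathcal F_s$ with $B\subset\{\tau_l=s\}$. Define a stopping time by $\nu=\tau_{l+1}\wedge\max\{k\in[s,n]:\Pi_k^s\le x^2\}$ on $B$, and $\nu=s$ outside $B$. The vectors $\xi'_I=\mathbf 1_{s\le a<\nu}\,\mathbb E(\xi_I|\mathcal F_\nu)$ are $\mathcal F_b$-measurable. They satisfy
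$$\xi_I'-\mathbb E_a\xi'_I=M_I(\nu)\mathbf 1_{a\ge s},\qquad\max_{a\le k\le b}\mathbb E_k\|\xi'_I\|\le c_I(\nu)\mathbf 1_{a\ge s}.$$
Moreover, $\Lambda^s_\nu\le(x+J_\nu)\mathbf 1_{\nu>s}$ and $\mathbb E(J_\nu^2\mathbf 1_{\nu>s})\le\mathbb E\,\Pi^s_\nu\le x^2\mathbb P(B)$. Theorem 3.1 therefore gives
$$\|M^s(\nu)\|_2\le4d\,\|\Lambda^s_\nu\|_2\le8dx\sqrt{\mathbb P(B)}.$$
If $B$ occurs and $l$ is exceptional, then $\nu=\tau_{l+1}$. By Markov's inequality, $l$ is exceptional with probability at most $1/16$ given $\mathcal F_{\tau_l}$.

Next, the families $(c_I(\tau_{l+1})\mathbf 1_{a\ge\tau_l})_I$, for $\tau_{l+1}<\infty$, have disjoint supports and are bounded by $c$. By (3.1), on $\{\Gamma_m\le Lx^2\}$ at most $L$ indices with $\tau_{l+1}<\infty$ are not exceptional. Hence
$$\mathbb P(\tau_{2L}<\infty,\ \Gamma_m\le Lx^2)\le\binom{2L}{L}16^{-L}\le4^{-L}.$$

Finally, suppose that $\tau_{2L}=\infty$ and $\Gamma_m\le Lx^2$. Compare $M(k)$ with
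$$\sum_{l:\,\tau_l<k}M^{\tau_l}\big(k\wedge(\tau_{l+1}-1)\big),$$
whose norm is at most $64dLx$. An interval containing none of the $\tau_l$ contributes equally to both. Any other interval contributes at most $4c_I$ to the difference. By (3.2), the difference has norm at most $4\sqrt{2L}\,\Lambda(c)\le6Lx$. Then (3.7) gives $S_n^*\le72dLx$, which proves (3.8).

**Step 3: the almost sure bound.** By (3.1) and the definition of $J_k$, we have $\Gamma_{m+1}\ge\Gamma_m+\Gamma_m\circ T^{2^m}$. Call the difference $e_{m+1}$, and put $e_0=\Gamma_0$. Then
$$\Gamma_m=\sum_{r\le m}\ \sum_{0\le l<2^{m-r}}e_r\circ T^{l2^r}.$$
So $e=\sum_r2^{-r}e_r$ has expectation at most $18\Delta(X_0)^2$. Averaging over shifts, we get
$$\widetilde\Gamma_m:=2^{1-m}\sum_{0\le s<2^{m-1}}\Gamma_m\circ T^{-s}\le2\sum_{|i|<2^m}e\circ T^i.$$
Fix $y>\Delta(X_0)$. For $m\ge2$, take $L=\lceil\log_2m\rceil$ and define $x$ by $Lx^2=144y^22^m$. By the ergodic theorem, almost surely $\widetilde\Gamma_m\le Lx^2/2$ for all large $m$.

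We have $S^*_{2^{m-1}}\le2S^*_{2^m}\circ T^{-s}$ for $0\le s<2^{m-1}$. Hence, on the event
$$\{S^*_{2^{m-1}}>144dLx,\ \widetilde\Gamma_m\le Lx^2/2\},$$
at least half of these $2^{m-1}$ shifts of the event in (3.8) occur. Its probability is thus at most $2\cdot4^{-L}\le2m^{-2}$. Since $Lx=12y\sqrt{L2^m}$, the Borel–Cantelli lemma completes the proof of (i).

**Step 4: approximation.** We use the averaging device of Gordin and Peligrad [GP11]. For $\mathcal F_0$-measurable $g$, let $Pg=\mathbb E_0(g\circ T)$. Put $V_n=P+\dots+P^n$, so that $V_nX_0=\mathbb E_0S_n$, and set $R^{(m)}=2^{-m}V_{2^m}X_0$. The operators $V_n$ commute, and $P$ does not increase $\bar Q$. Therefore
$$2^{-r/2}\,Q_{V_{2^r}R^{(m)}}\le\min\big(\bar q_r,\,2^{(r-m)/2}\bar q_m\big).$$
Use the first bound for $r>m$ and the second for $r\le m$. Lemma 1.7 gives
$$\Delta(R^{(m)})\le5\|\bar q_m\|_2+\mathcal N\big((\bar q_r\mathbf 1_{r>m})_r\big)\longrightarrow0. \tag{3.9}$$

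Furthermore, $X_0-R^{(m)}=g_m-Pg_m$, where $g_m=2^{-m}\sum_{k=1}^{2^m}\sum_{i=0}^{k-1}P^iX_0$. With $h_m=\mathbb E_{-1}g_m$ and $D^{(m)}=g_m-h_m$, this reads
$$X_0=D^{(m)}+h_m-h_m\circ T+R^{(m)}.$$
The $D^{(m)}\circ T^i$ are square integrable martingale differences. The partial sums of the coboundary are $o(\sqrt n)$ uniformly up to time $n$, both a.s. and in $\mathbb L^2$.

In a separable 2-smooth space, stationary ergodic square integrable martingale differences satisfy the weak invariance principle and the compact law of the iterated logarithm [Cun17, Propositions 3.2 and 3.3]. Apply (i) to $R^{(m)}$ and use (3.9). We obtain two consequences:

* The laws of the polygonal lines of $(X_i)$ form a Cauchy sequence for the Prokhorov metric. Their limit is also the limit, as $m\to\infty$, of the Brownian laws attached to $D^{(m)}$.
* The sequence $(S_n/\sqrt{n\log\log n})$ is a.s. totally bounded.

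Fix $x^*\in\mathbb B^*$. By orthogonality of real martingale differences and (i),
$$\|x^*(D^{(m)}-D^{(m')})\|_2\le43d\,\|x^*\|\big(\Delta(R^{(m)})+\Delta(R^{(m')})\big).$$
So $x^*(D^{(m)})$ converges in $\mathbb L^2$ to a martingale difference $D_{x^*}$. Apply (i) to $R^{(m)}$ and to $x^*(D^{(m)})-D_{x^*}$, and let $m\to\infty$. We find that
$$x^*(S_n)-\sum_{i=1}^nD_{x^*}\circ T^i\quad\text{is }o(\sqrt n)\text{ in }\mathbb L^2\text{ and }o(\sqrt{n\log\log n})\text{ a.s.} \tag{3.10}$$
Thus $K(x^*,y^*)$ exists and equals $\mathbb E(D_{x^*}D_{y^*})$. This identifies the limit law and proves (ii).

It remains to apply Berger's theorem [Ber90], in the form of [Cun17, Theorem B.3]. It gives the almost sure invariance principle for a square integrable adapted stationary ergodic sequence under three assumptions: the compact law of the iterated logarithm holds; every $x^*$ admits a martingale approximation (3.10); and $K$ is the covariance of a Gaussian law on $\mathbb B$. All three have been checked, so (iii) follows. ∎

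### 3.3. Proof of Theorem 1.6

Domination gives $q_r\le\bar f_r$, so (i) follows from Lemma 1.7 (b) and Theorem 1.4. Assume from now on that $\mathcal N(f)=\infty$.

**Step 1: duality.** A *path* is a sequence $(j_r)$ of nonnegative integers with $j_r-j_{r+1}\in\{0,1\}$. Put $\sigma_{r,j}=(\int_{2^{-j-1}}^{2^{-j}}f_r^2)^{1/2}$. For an integer $R$, let $\Phi_R$ be the maximum of
$$\sum_{r,j\le R}\sigma_{r,j}\sqrt{\pi_{r,j}},\qquad\text{where }\pi_{r,j}=\mathbb P(j_r=j),$$
over all random paths with $j_0\le R$. It is positive for large $R$. We claim that $\sup_R\Phi_R=\infty$.

At a maximizer, $\pi_{r,j}>0$ whenever $\sigma_{r,j}>0$. Otherwise, giving a small mass to the constant path $j$ would increase the sum. Set $w^R_{r,j}=\sigma_{r,j}/(\Phi_R\sqrt{\pi_{r,j}})$, with $w^R_{r,j}=0$ if $\sigma_{r,j}=0$. Differentiating in the direction of a deterministic path with $j_0\le R$ gives $\sum_{r\le R}w^R_{r,j_r}\le1$. Moreover,
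$$\sum_{r,j\le R}\sigma_{r,j}^2/w^R_{r,j}=\Phi_R^2.$$
Suppose that $(\Phi_R)$ is bounded, and let $w$ be a pointwise limit of a subsequence of $(w^R)$. By Fatou's lemma, $w$ has sum at most one along every path, and $\sum\sigma_{r,j}^2/w_{r,j}<\infty$. The map $u\mapsto\lfloor\log_2(1/u)\rfloor$ sends ladders to paths. So $w_r(u)=w_{r,\lfloor\log_2(1/u)\rfloor}$ is a weight, and $\mathcal N(f)<\infty$. This contradiction proves the claim.

For a maximizer and $r\le R$, let $h_r=\sum_j\pi_{r,j}2^j\mathbf 1_{]0,2^{-j}]}$. These are non-increasing probability densities, bounded by $2^R$. Their primitives $H_r(u)=\mathbb E\min(1,2^{j_r}u)$ satisfy (3.5). We have $\sigma_{r,j}\le2^{-(j+1)/2}f_r(2^{-j-1})$. Integrating over the intervals $]2^{-j-2},2^{-j-1}]$, we obtain
$$\sum_{r\le R}\int_0^1f_r\sqrt{h_r}\ge\Phi_R/3. \tag{3.11}$$

**Step 2: a random environment.** Let $x=(x_0,x_1,\dots)$ be a dyadic integer with i.i.d. uniform binary digits. The odometer $x\mapsto x+1$ preserves its law and is ergodic. For an integrable function $Z(x)$, write $Z_r=\mathbb E(Z|x_r,x_{r+1},\dots)$. We construct $Z\ge1$ such that
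$$\mathbb EZ=3\qquad\text{and}\qquad\sum_r\int_0^1f_r\sqrt{Q_{Z_r}}=\infty. \tag{3.12}$$

Fix $R$. For $r\le R$ and $y\ge0$, let
$$\Psi_r(y)=\int_0^1(h_r-y)_+=\sup_{u\ge0}\,(H_r(u)-yu).$$
By (3.5), $\Psi_{r+1}(y)\le\Psi_r(y)\le\Psi_{r+1}(y/2)$. Let $V$ be a uniform variable built from the digits of index at least $2R$. Define
$$k_r=\min\{k\ge0:\Psi_r(2^k)<V\}\ \text{ for }r\le R,\qquad k_{r+1}=(k_r-1)_+\ \text{ for }r\ge R.$$
Then $(k_r)$ is a path, $k_0\le R$ and $k_{2R}=0$. Denoting Lebesgue measure by $\lambda$, we have, for $r\le R$ and $k\ge0$,
$$\mathbb P(k_r=k)\ge\Psi_r(2^{k-1})-\Psi_r(2^k)\ge2^{k-1}\lambda(h_r\ge2^k).$$
Put
$$Z^{(R)}=1+2\prod_{s:\,k_{s+1}<k_s}\big(2\cdot\mathbf 1_{x_s=0}\big).$$
Its mean is $3$. For $r\le R$, the variable $Z^{(R)}_r$ is obtained by keeping only the $k_r$ factors with $s\ge r$. Given $V$, it equals $1+2^{k_r+1}$ with probability $2^{-k_r}$. Hence
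$$\mathbb P(Z^{(R)}_r\ge y)\ge\tfrac12\,\lambda(h_r\ge y)\qquad\text{for all }y>0.$$
Indeed, this is clear for $y\le1$, and otherwise we use the $k$ with $2^k\le y<2^{k+1}$. It follows that $Q_{Z^{(R)}_r}(u/3)\ge h_r(u)$. By (3.11) and the monotonicity of $f_r$,
$$\sum_r\int_0^1f_r\sqrt{Q_{Z_r^{(R)}}}\ge\Phi_R/9.$$
Choose $R_l$ with $\Phi_{R_l}\ge2^l$. Then $Z=\sum_{l\ge1}2^{-l}Z^{(R_l)}$ satisfies (3.12).

**Step 3: the sequence.** The $\sigma$-field $\sigma(x_r,x_{r+1},\dots)$ is nonatomic. It therefore carries a uniform variable $U_r$ such that $Z_r=Q_{Z_r}(U_r)$ a.s. Put $A_r=f_r(U_r)$. By (3.12),
$$\sum_r\mathbb E(A_r\sqrt{Z_r})=\infty. \tag{3.13}$$
Let $I_r(i)$ be the set of integers $j$ such that $x+j$ and $x+i$ have the same digits of index at least $r$. These *blocks of order $r$* partition $\mathbb Z$ into intervals of length $2^r$. On each of them, $A_r(x+\cdot)$ and $Z_r(x+\cdot)$ are constant, and the second constant is the average of $Z(x+\cdot)$.

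Let $(\varepsilon_j)_{j\in\mathbb Z}$ be i.i.d. standard Gaussian variables independent of $x$, and let $\mathcal F_i=\sigma(x,\varepsilon_j:j\le i)$. The product of the odometer and the shift is ergodic. Define
$$\chi_I=\operatorname{sign}\Big(\sum_{j\in I}\sqrt{Z(x+j)}\,\varepsilon_j\Big),\qquad X_i=\sum_{r\ge0}2^{-r/2}A_r(x+i-2^r)\,\chi_{I_r(i-2^r)}.$$
Thus the sign produced in one block is repeated throughout the next block of the same order. Since $f_r\le\rho^rf_0$ with $\rho<\sqrt2$, the series converges absolutely a.s. and in $\mathbb L^2$. It is bounded if $f_0$ is. The sequence $(X_i)$ is stationary, adapted and centered.

If $I\subset[1,\infty[$, then $\mathbb E_0\chi_I=0$. So, at order $r$, only the blocks $I_r(1-2^r)$ and $I_r(1)$ can contribute to $\mathbb E_0S_{2^m}$, and each contributes at most $\min(2^r,2^m)$ terms. Therefore
$$\bar Q_{\mathbb E_0(S_{2^m})}\le2\cdot2^{m/2}\sum_r2^{-|r-m|/2}\bar f_r\le C_\rho\,2^{m/2}\bar f_m.$$
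The sequence $(X_i/C_\rho)$ is dominated by $f$.

**Step 4: divergence.** Fix $t>0$. Let $S_n'$ be obtained from $S_n$ by replacing $\varepsilon_j$ with $\varepsilon_j+t\sqrt{Z(x+j)/n}$ for $1\le j\le n$. No sign decreases, so the contribution of every block to $S_n'-S_n$ is nonnegative.

Fix $r$ and $B>0$. Consider the blocks $I$ of order $r$ such that $I\cup(I+2^r)\subset[1,n]$ and on which $A_r,Z_r\le B$. Given $x$, their signs change independently, each with probability
$$(1+o(1))\,t\sqrt{2^rZ_r/(2\pi n)},$$
uniformly over these blocks. Each change adds $2^{1+r/2}A_r$ to $S'_n-S_n$. The total contribution of these blocks has conditional variance $O(\sqrt n)$. By the ergodic theorem, after division by $\sqrt n$ it converges in probability to
$$t\sqrt{2/\pi}\;\mathbb E\big(A_r\sqrt{Z_r}\,\mathbf 1_{A_r\le B,\,Z_r\le B}\big).$$
Taking $B$ large and adding sufficiently many orders, we deduce from (3.13) that $(S_n'-S_n)/\sqrt n\to\infty$ in probability.

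The total variation distance between a standard Gaussian vector and one of its translates is at most the Euclidean length of the translation. Here the mean of that length is at most $t\sqrt{\mathbb EZ}\le2t$. Since $S_n'\ge S_n$, we get, for every $y>0$,
$$\begin{aligned}\mathbb P(|S_n|\le y\sqrt n)&\le\mathbb P(S_n\le y\sqrt n<S_n')+o(1)\\&=\mathbb P(S_n\le y\sqrt n)-\mathbb P(S'_n\le y\sqrt n)+o(1)\le2t+o(1).\end{aligned}$$
As $t$ is arbitrary, $|S_n|/\sqrt n\to\infty$ in probability. ∎

### 3.4. Proof of Corollary 2.2

Write $Q=Q_{Y_{p,\mu}}$. The term $n=0$ of (2.1) shows that $X_i=\phi_{Y_i}-\mathbb E\phi_{Y_i}$ is a centered square integrable vector of $L^p(\mu)$. Put $\psi_k=Q\mathbf 1_{]0,\tilde\alpha(k)[}$ and $\theta=\frac12+\frac1{2p}$. We shall prove that, for $k\ge1$,
$$\bar Q_{\mathbb E_0(X_k)}(u)\le C\sum_{l\ge0}2^{-l\theta}\,\bar\psi_k(2^{-l}u). \tag{3.14}$$
The sequence $\tilde\alpha(k)$ is non-increasing and $\theta>1/2$. So (Q) will follow from (3.14), (1.2), (1.3) and Lemma 1.7 (a), (b).

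Fix $k$ and let $\alpha=\tilde\alpha(k)$. We may assume that $\alpha>0$. Let $g(t)=\mathbb P(Y_k\le t|\mathcal F_0)-F(t)$, defined by a regular conditional distribution, so that $g=\mathbb E_0X_k$. We split $g$ according to the set
$$E=\{t:\mathbb P(\phi_{Y_0}(t)\ne0)>\alpha\}.$$

*Outside $E$.* On each half-line, the events $\{\phi_{Y_0}(t)\ne0\}$ are monotone in $t$. Hence $\phi_{Y_k}\mathbf 1_{E^c}$ vanishes outside an event of probability at most $2\alpha$. Its quantile function is at most $Q(u)\mathbf 1_{u<2\alpha}\le\psi_k(u/2)$. Consequently,
$$\bar Q_{g\mathbf 1_{E^c}}(u)\le2\bar\psi_k(u/2). \tag{3.15}$$

*Inside $E$.* If $t\in E$ and $t\ge0$, then $Y_{p,\mu}^p\ge\mu([0,t])$ with probability greater than $\alpha$. So $\mu([0,t])\le Q(\alpha)^p$. The same argument for $t<0$ shows that $\mu(E)\le2Q(\alpha)^p$.

Let $\beta=\sup_t|g(t)|\le1$. For $0<y<1$, put $N=\lceil2/y\rceil$ and $t_i=F^{-1}(i/N)$ for $1\le i<N$. By monotonicity of distribution functions,
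$$\beta\le\frac1N+\max_{i}\max\big(|g(t_i)|,|g(t_i-)|\big).$$
Each of these $2(N-1)$ variables has mean at most $\alpha$. Therefore $\mathbb P(\beta>y)\le8\alpha/y^2$.

We also have $\|g\mathbf 1_E\|^p\le\beta^{p-1}\int_E|g|\,d\mu$, and the last integral has mean at most $\alpha\mu(E)$. Bounding each factor by its quantile at level $u/2$, and using $|g|\le1$, we get
$$Q_{g\mathbf 1_E}(u)^p\le\mu(E)\min\Big(1,\Big(\frac{16\alpha}{u}\Big)^{(p-1)/2}\,\frac{2\alpha}{u}\Big).$$
It follows that
$$Q_{g\mathbf 1_E}(u)\le C\,Q(\alpha)\min\big(1,(\alpha/u)^\theta\big)\le2C\sum_{l\ge0}2^{-l\theta}\psi_k(2^{-l}u).$$
For the last inequality, keep only the least $l$ such that $2^{-l}u<\alpha$. Averaging over $]0,u]$ and adding (3.15) proves (3.14). ∎
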